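# Second Opinions: Robust Reviewer Assignment with Many Affinity Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conference usually has several predictors of paper-reviewer affinity. If each comes with an error bound, the true affinities lie in the intersection of their uncertainty sets. We ask how many of these predictors a robust assignment needs. Our benchmark is the best worst-case welfare available from all predictors, after their error budgets are enlarged by a factor $1+\theta$. We assume that the original bounds are mutually consistent. For weighted squared errors whose weights differ across predictors by a factor of at most $\kappa$, the worst-case answer for small $\theta$ is $\Theta(\kappa/\theta)$. For absolute errors with common weights, it is $\Theta(1/\theta^2)$. Neither answer depends on the size of the venue or on the number of predictors available. An integral assignment meeting the benchmark can be found in time $N^{O(\kappa/\theta)}$ or $N^{O(1/\theta^2)}$, respectively, where $N$ is the input length. Under the Gap Exponential Time Hypothesis, both exponents are optimal up to constant factors.

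## 1 Introduction

Program chairs have many ways to guess whether a reviewer suits a paper. Text similarity models, keywords, bids and recommendations all give estimates, and every new language model supplies another. The usual response is to average the estimates with hand-picked weights, and then maximize total score by linear programming.

Cousins, Payan and Zick [7] propose Reviewer Assignment under Uncertainty (RAU) as a principled alternative. A predictor's validation error defines an uncertainty set, and the organizers maximize worst-case welfare over that set. A single box or sphere leads back to the usual linear program (LP), while general convex sets make RAU NP-hard. Their calculus of uncertainty sets also allows the sets of different predictors to be intersected, and they note that this helps when the predictors have different biases.

Every additional predictor can shrink the intersection, and the dimension of the space may be in the millions. This raises a basic question. *How many predictors can matter to a robust assignment, and how hard is it to use them?*

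### 1.1 Our Contributions

We call an assignment *$\theta$-maximin* if its worst-case welfare is at least the optimum for error budgets enlarged by a factor $1+\theta$. For a nonempty uncertainty set and sufficiently small $\theta$, we prove the following worst-case bounds.

| Error bound of each predictor | Predictors needed | Time to find a $\theta$-maximin assignment |
|---|---|---|
| Squared, weights within a factor $\kappa$ | $\Theta(\kappa/\theta)$ | $N^{\Theta(\kappa/\theta)}$ |
| Absolute, common weights | $\Theta(1/\theta^2)$ | $N^{\Theta(1/\theta^2)}$ |

The lower bounds on time assume the Gap Exponential Time Hypothesis (Gap-ETH). The other bounds are unconditional.

The upper bounds are Theorems 4 and 5. Our algorithm runs the usual LP on blends of a few predictors and needs no rounding. The lower bounds are Theorems 7 and 8. They hold even for the weaker goal of guaranteeing any positive welfare.

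Some restriction on the weights is necessary in both rows. With unbounded $\kappa$, the squared-error problem is NP-hard for a constant $\theta$ (Proposition 9). For absolute error, $\kappa=2$ already makes the number of predictors needed grow with the venue (Proposition 10). Proofs appear in the appendix.

### 1.2 Related Work

The closest work on RAU is by Lobo, Payan, Cousins and Zick [11], who dualize the problem for an intersection of ellipsoids. Like the RRA algorithm of [7], their method solves a fractional relaxation and rounds at random. This protects expected welfare, whereas we protect the assignment actually made.

Reducing a robust binary program to nominal programs by guessing dual multipliers is due to Bertsimas and Sim [4]. Approximation schemes are known for cost minimization over one axis-aligned ellipsoid [14], over its intersection with a box [17], and under a constant number of knapsack constraints [9, 17]. These reductions take time exponential in the number of constraints. For arbitrarily many constraints, Elbassioni [9] gives a deterministic guarantee for covering problems whose ratio grows with the dimension. We know of no earlier approximation scheme for the integral problem over an unbounded number of intersecting balls.

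Our upper bounds use Maurey's sampling method [16]. They are related to coresets for enclosing balls in $\mathcal L_2$ [3] and $\mathcal L_1$ [5], and to dimension-free Helly theorems [1], which fail for general convex sets in $\mathcal L_1$ [10]. Those coresets preserve an enclosing radius, while we must preserve the minimum of a linear function over an intersection. Carmel and Krauthgamer [6] analyze $\mathcal L_1$ sampling through coordinatewise distribution functions, with a sample size logarithmic in the dimension. Lemma 11 takes the same viewpoint, but bounds an expectation and so avoids that logarithm. Our reductions begin with the standard step of grouping clauses into blocks (see, e.g., [12]).

## 2 Reviewer Assignment with Many Predictors

There are $n$ papers and $m$ reviewers, and $E$ is the set of all paper-reviewer pairs. The nonempty set $\mathcal A\subseteq\{0,1\}^E$ contains the assignments that respect coverage requirements, load bounds and conflicts of interest. Each assigns $K$ pairs. The welfare of $A$ under affinities $S$ is $\mathrm W(A,S)=\langle A,S\rangle/n$. For known $S$, a totally unimodular LP maximizes welfare over $\mathcal A$ in polynomial time.

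Fix $q\in\{1,2\}$. Predictor $i\in[k]$ has estimates $C^i\in[0,1]^E$, weights $w^i_e>0$ and a budget $b_i>0$. Its error at $S$ is
$$L_i(S)=\sum_{e\in E}w^i_e\,|S_e-C^i_e|^q .$$
Prior knowledge is represented by a box $B=\prod_e[\underline S_e,\overline S_e]\subseteq[0,1]^E$. All input numbers are rational.

**Definition 1 (Ensemble Uncertainty Set).** For $\theta\ge0$, let
$$\mathcal S_\theta=\{S\in B: L_i(S)\le(1+\theta)b_i\text{ for all }i\in[k]\}.$$
The ensemble uncertainty set is $\mathcal S=\mathcal S_0$, which we always assume to be nonempty. For $I\subseteq[k]$, let $\mathcal S^I=\{S\in B:L_i(S)\le b_i\text{ for all }i\in I\}$. The *mismatch* is $\kappa=\max_{e,i,j}w^i_e/w^j_e$.

The case $q=2$ covers intersections of the truncated inductive and transductive ellipsoids of [7]. Their weights depend on the sampling distributions and not on the predictor. Thus predictors validated on the same sample have $\kappa=1$, however uneven the weights are across pairs. The case $q=1$ with unit weights arises when each predictor is a point estimate with an $\mathcal L_1$ tolerance, as in their $(\delta,\gamma)$ uncertainty sets.

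Write $V(A,\mathcal T)=\min_{S\in\mathcal T}\mathrm W(A,S)$ and $\mathrm{OPT}(\theta)=\max_{A\in\mathcal A}V(A,\mathcal S_\theta)$.

**Definition 2 ($\theta$-Maximin Assignment).** An assignment $A\in\mathcal A$ is $\theta$-maximin if $V(A,\mathcal S)\ge\mathrm{OPT}(\theta)$.

Exact RAU is the case $\theta=0$. Since budgets are statistical upper bounds, the relaxation has a direct meaning: we match what an exact solver could promise from slightly weaker validation results.

## 3 Blending Affinity Predictors

### 3.1 Maximin Assignments from Blended Scores

For multipliers $\lambda\in\mathbb R^k_{\ge0}$, define the *certificate*
$$G(A,\lambda)=\min_{S\in B}\Big[\langle A,S\rangle+\sum_i\lambda_i\big(L_i(S)-b_i\big)\Big].$$
If $\lambda$ is supported on $I$, the added sum is nonpositive on $\mathcal S^I$, so
$$G(A,\lambda)\le nV(A,\mathcal S^I)\le nV(A,\mathcal S).\tag{1}$$
The minimum separates over pairs. Let $\varphi_e(x)=\sum_i\lambda_iw_e^i|x-C_e^i|^q$. Because $A$ is binary,
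$$G(A,\lambda)=G(0,\lambda)+\langle A,\Psi(\lambda)\rangle,\qquad \Psi_e(\lambda)=\min_x\,[x+\varphi_e(x)]-\min_x\varphi_e(x),\tag{2}$$
where $x$ ranges over $[\underline S_e,\overline S_e]$. We call $\Psi(\lambda)$ the *blended scores*. The argument of Bertsimas and Sim now gives the following.

**Proposition 3 (Blending Is Maximin).** *Suppose some $S\in B$ satisfies every error bound strictly. Then there is a $\lambda$ such that every assignment maximizing $\mathrm W(\cdot,\Psi(\lambda))$ solves RAU exactly.*

For squared error on the unit cube and $\lambda\neq0$, put $H_e=\sum_i\lambda_iw^i_e$ and $\bar C_e=\sum_i\lambda_iw_e^iC_e^i/H_e$. Then
$$\Psi_e(\lambda)=\begin{cases}\bar C_e-\dfrac1{4H_e}&\text{if }\bar C_e\ge\dfrac1{2H_e},\\[1ex] H_e\bar C_e^2&\text{otherwise.}\end{cases}$$
So the practice of averaging predictors is maximin optimal, given the right weights and this correction for uncertainty. The difficulty lies in finding the weights, which range over $k$ dimensions.

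### 3.2 Small Panels Suffice

Fix $\theta\in(0,1]$, and set
$$s=\lceil3\kappa/\theta\rceil\ \text{ if }q=2,\qquad s=\lceil24/\theta^2\rceil\ \text{ if }q=1.$$
Let $\mathcal G$ consist of $0$ and all numbers $(1+\theta/8)^j/(2w_{\max})$, for integers $j\ge0$, that are at most $2K/(\theta b_{\min})$. A *panel vector* has the form
$$\lambda=\frac{g}{s}(\mathbf 1_{i_1}+\dots+\mathbf 1_{i_s}),\qquad g\in\mathcal G,\quad i_1,\dots,i_s\in[k],$$
where $\mathbf 1_i$ is the $i$th unit vector. It gives equal weight to $s$ predictors, with repetition allowed.

**Theorem 4 (Small Panels).** *Suppose that $q=2$, or that $q=1$ and $\kappa=1$. For every $A\in\mathcal A$, some panel vector $\lambda$ satisfies $G(A,\lambda)\ge nV(A,\mathcal S_\theta)$. In particular, $V(A,\mathcal S^I)\ge V(A,\mathcal S_\theta)$ for some set $I$ of at most $s$ predictors.*

The panel may depend on $A$. We obtain it by sampling predictors in proportion to their optimal multipliers. Sampling perturbs the slope of the adversary's objective by order $1/\sqrt s$. Squared error is curved, so the adversary gains only the square of this perturbation. Absolute error offers no such protection, which accounts for the two different rates.

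## 4 Panel Search

**Algorithm 1 (Panel Search).**

1. For each panel vector $\lambda$, compute $\Psi(\lambda)$ and find $A_\lambda\in\arg\max_{A\in\mathcal A}\mathrm W(A,\Psi(\lambda))$ by linear programming.
2. Return the assignment $A_\lambda$ with the largest certificate $G(A_\lambda,\lambda)$.

**Theorem 5 (Guarantee of Panel Search).** *Suppose that $q=2$, or that $q=1$ and $\kappa=1$. For rational $\theta\in(0,1]$, Panel Search returns a $\theta$-maximin assignment. It solves*
$$O\!\left(\binom{k+s-1}{s}\cdot\frac1\theta\log\Big(2+\frac{Kw_{\max}}{\theta b_{\min}}\Big)\right)$$
*assignment LPs, and runs in time $k^s\cdot\mathrm{poly}(N,s)$.*

The binomial coefficient is also at most $(s+1)^{k-1}$. For a fixed number of predictors, the running time is therefore polynomial in $N$, $\kappa$ and $1/\theta$.

For squared error, we can also compare with the exact optimum.

**Corollary 6 (Additive Guarantee).** *If $q=2$, every $\theta$-maximin assignment $A$ satisfies*
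$$V(A,\mathcal S)\ge\mathrm{OPT}(0)-\frac1n\sqrt{\frac{\theta Kb_{\max}}{w_{\min}}}.$$

For spheres of radius at most $r$, the loss is at most $\sqrt\theta\cdot r\sqrt K/n$. This is a $\sqrt\theta$ fraction of the welfare uncertainty $r\sqrt K/n$ that [7] computes for one sphere.

Rounding a fractional optimum gives no comparable guarantee, even with one predictor. Suppose one paper needs one reviewer. The box fixes one reviewer's affinity at $1/2$. Five other reviewers are predicted to have affinity $1$, with total squared error at most $1$. The fractional optimum spreads evenly over those five, for a value of $1-1/\sqrt5$. Every rounded outcome then has worst-case welfare $0$, although $\mathrm{OPT}(\theta)=1/2$ for all $\theta$.

## 5 Lower Bounds

We now show that neither the panel size nor the exhaustive search can be substantially improved. All instances in this section use the unit cube, and each paper simply chooses between two reviewers of its own.

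**Theorem 7 (Panels Cannot Be Smaller).** *There are constants $c,\theta_0>0$ such that the following holds for all $\theta\in(0,\theta_0]$ and rational $\kappa\ge1$. Consider either*

- *(a) squared errors with mismatch at most $\kappa$, and $\sigma=c\kappa/\theta$; or*
- *(b) absolute errors with common weights, and $\sigma=c/\theta^2$.*

*In each case, some instance has $\mathrm{OPT}(\theta)>0$, yet $V(A,\mathcal S^I)=0$ for every assignment $A$ and every $I$ with $|I|\le\sigma$.*

We use Gap-ETH [8, 13] in its standard bounded-occurrence form (see [12]). Consider 3-CNF formulas on $\nu$ variables, each occurring at most $\Delta$ times. The hypothesis says that, for some constants $\Delta$ and $\varepsilon_0,\delta_0>0$, no $O(2^{\delta_0\nu})$-time algorithm distinguishes satisfiable formulas from those in which every truth assignment violates at least an $\varepsilon_0$ fraction of the clauses.

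**Theorem 8 (The Exponents Are Optimal).** *Assume Gap-ETH. There are constants $c,\theta_0>0$ such that, for every fixed $\theta\in(0,\theta_0]$ and rational $\kappa\ge1$, no algorithm finds a $\theta$-maximin assignment in time $O(N^\sigma)$ in either case (a) or case (b). This holds even for finding an assignment with $V(A,\mathcal S)>0$, given that $\mathrm{OPT}(\theta)>0$.*

The squared-error construction also explains why we relax the budgets and bound the mismatch.

**Proposition 9 (NP-Hardness).** *Let $q=2$. Deciding whether $\mathrm{OPT}(0)>0$ is NP-hard even when $\kappa=1$. If $\kappa$ is unrestricted, finding a $\theta$-maximin assignment is NP-hard for some constant $\theta>0$.*

In these constructions, each predictor describes a local solution to one of $2h$ blocks of a formula. Extra pairs let the adversary move unused budget between blocks, so only the average over blocks restrains it. Whether the local solutions agree changes the average error by a relative amount of order $\kappa/h$ for squared error, and $1/\sqrt h$ for absolute error.

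## 6 Extensions

Theorem 4 uses only that assignments are binary and have at most $K$ ones. Panel Search therefore works under any further hard constraints, provided the organizers can solve the corresponding problem with known affinities.

A shared $\mathcal L_1$ tolerance needs no extra work. Suppose we expand the uncertainty set by an $\mathcal L_1$ ball of radius $\gamma$, within the unit cube. Each worst-case welfare $V$ becomes $\max\{0,V-\gamma/n\}$. This map is monotone, so the output of Panel Search keeps its guarantee.

In contrast, the absolute-error result does not extend to mismatched weights.

**Proposition 10 (Absolute Error with Mismatch).** *Let $q=1$, $\kappa=2$ and $0\le\theta<1/2$. For infinitely many $n$, there is an instance with a single feasible assignment $A$ such that $V(A,\mathcal S^I)\ge V(A,\mathcal S_\theta)$ requires $|I|>\frac12\log_2n$.*

## 7 Conclusion

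When predictors are validated in a common way, a robust assignment needs only a bounded number of them, up to a small change in their error budgets. That number depends on the loss, and is quadratically larger for absolute error than for squared error. Under Gap-ETH, it also determines the exponent of the running time. Squared error further tolerates moderate differences between validation distributions, which gives organizers a new reason to prefer it.

Our results concern the worst case, and we have not tested Panel Search on conference data. The complexity of absolute error with bounded mismatch remains open.

## References

1. K. Adiprasito, I. Bárány, N. H. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.
2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
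3. M. Bădoiu, K. L. Clarkson. Optimal core-sets for balls. *Comput. Geom.*, 2008.
4. D. Bertsimas, M. Sim. Robust discrete optimization and network flows. *Math. Program.*, 2003.
5. A. Carmel, C. Guo, S. H.-C. Jiang, R. Krauthgamer. Coresets for 1-center in $\ell_1$ metrics. *ITCS*, 2025.
6. A. Carmel, R. Krauthgamer. Stable coresets: Unleashing the power of uniform sampling. arXiv:2509.22189.
7. C. Cousins, J. Payan, Y. Zick. Into the unknown: Assigning reviewers to papers with uncertain affinities. *SAGT*, 2023. arXiv:2301.10816.
8. I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
9. K. Elbassioni. Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations. arXiv:1907.06786.
10. G. Ivanov, V. Kadets. Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093.
11. E. Lobo, J. Payan, C. Cousins, Y. Zick. Fair and welfare-efficient constrained multi-matchings under uncertainty. *NeurIPS*, 2024.
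12. P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. *SODA*, 2020.
13. P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
14. E. Nikolova. Approximation algorithms for reliable stochastic combinatorial optimization. *APPROX*, 2010.
15. C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.
16. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
17. M. Poss. Robust combinatorial optimization with knapsack uncertainty. *Discrete Optim.*, 2018.

## A Missing Proofs

Appendix A.1 proves the upper bounds. Appendix A.2 sets up the reductions, and Appendices A.3 and A.4 give the two constructions. Appendix A.5 derives the lower bounds.

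### A.1 Blending and Panel Search

**Proof of Proposition 3.** Let $A^*$ solve RAU. By Slater's condition, some $\lambda$ has $G(A^*,\lambda)=n\,\mathrm{OPT}(0)$. If $A$ maximizes $\mathrm W(\cdot,\Psi(\lambda))$, then (1) and (2) give $nV(A,\mathcal S)\ge G(A,\lambda)\ge G(A^*,\lambda)$. ∎

The absolute-error case of Theorem 4 rests on a one-dimensional estimate.

**Lemma 11.** *Let $X_1,\dots,X_s$ be independent copies of a finitely supported real random variable $X$. For $t>0$, define*
$$Q(x)=\frac{1+t}{s}\sum_{j=1}^s|x-X_j|-\mathbb E|x-X|.$$
*Then, for every $x_0\in\mathbb R$,*
$$\mathbb E\inf_xQ(x)\ge-\Big(t+\frac1{ts}\Big)\mathbb E|x_0-X|.$$

*Proof.* Let $p(y)=\mathbb P(X>y)$ for $y>x_0$, and $p(y)=\mathbb P(X<y)$ for $y<x_0$. Let $\hat p(y)$ be the corresponding empirical frequency. Then $\int p=\mathbb E|x_0-X|$, $\mathbb E\hat p=p$ and $\mathbb E(\hat p-p)^2\le p/s$.

At almost every $y$, the derivative of $Q$ in the direction away from $x_0$ is
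$$(1+t)(1-2\hat p)-(1-2p)=t-2(\hat p-p)-2t\hat p\ \ge\ -\frac{(\hat p-p)^2}{t}-2t\hat p .$$
Hence $\inf Q\ge Q(x_0)-\int_{\mathbb R}\big[(\hat p-p)^2/t+2t\hat p\big]$. Take expectations, and use $\mathbb EQ(x_0)=t\,\mathbb E|x_0-X|$. ∎

**Proof of Theorem 4.** Fix $A$ and a point $S^0\in\mathcal S$. This point satisfies the error bounds of $\mathcal S_\theta$ strictly. Let $S^\circ$ minimize $\langle A,\cdot\rangle$ over $\mathcal S_\theta$. By Slater's condition, there is a $\lambda\ge0$ such that $S^\circ$ minimizes
$$F(S)=\langle A,S\rangle+\sum_i\lambda_iL_i(S)$$
over $B$, and
$$nV(A,\mathcal S_\theta)=F(S^\circ)-(1+\theta)\beta,\qquad\text{where }\beta=\sum_i\lambda_ib_i.\tag{3}$$

*Choosing the scale.* If $S^\circ_e=\underline S_e$ on every assigned pair, then $G(A,0)=\langle A,S^\circ\rangle$, and the zero panel vector suffices. Otherwise, some assigned entry of $S^\circ$ can be lowered within $B$, and doing so cannot decrease $F$. Each $L_i$ is $2w_{\max}$-Lipschitz in that entry, so $\Lambda=\sum_i\lambda_i\ge1/(2w_{\max})$.

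Also, (3) gives $0\le F(S^0)-(1+\theta)\beta\le K-\theta\beta$, so $\Lambda\le K/(\theta b_{\min})$. Since $(1+\theta/8)^2\le1+\theta/3$, there is a $t\in[\theta/8,\theta/3]$ with $(1+t)\Lambda\in\mathcal G$.

*Sampling the panel.* Draw $i_1,\dots,i_s$ independently from the distribution $\lambda/\Lambda$, and put $\hat\lambda=(\Lambda/s)\sum_j\mathbf 1_{i_j}$. Then $\mathbb E\hat\lambda=\lambda$, and $(1+t)\hat\lambda$ is a panel vector. Define
$$\hat F_t(S)=\langle A,S\rangle+(1+t)\sum_i\hat\lambda_iL_i(S).$$
We claim that
$$\mathbb E\min_B\hat F_t\ge F(S^\circ)-\tfrac23\theta\beta.\tag{4}$$
Given (4), we have
$$\mathbb E\,G\big(A,(1+t)\hat\lambda\big)\ge F(S^\circ)-\big(1+t+\tfrac23\theta\big)\beta\ge nV(A,\mathcal S_\theta).$$
Some outcome of the sampling then proves the first assertion, and (1) gives the second. It remains to prove (4).

*Squared error.* Let $w_e=\min_iw_e^i$ and $Z=\nabla\hat F_0(S^\circ)-\nabla F(S^\circ)$. For $S\in B$, optimality of $S^\circ$ gives $\langle\nabla F(S^\circ),S-S^\circ\rangle\ge0$. Expanding the quadratic $\hat F_0$ around $S^\circ$ yields
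$$\hat F_t(S)\ge\hat F_0(S)\ge\hat F_0(S^\circ)+\sum_e\Big[Z_e(S_e-S_e^\circ)+\Lambda w_e(S_e-S^\circ_e)^2\Big]\ge\hat F_0(S^\circ)-\sum_e\frac{Z_e^2}{4\Lambda w_e}.$$
Each $Z_e$ is a centered average of $s$ independent terms. Using $w_e^i\le\kappa w_e$,
$$\mathbb EZ_e^2\le\frac{4\Lambda}{s}\sum_i\lambda_i(w_e^i)^2(S_e^\circ-C_e^i)^2\le\frac{4\Lambda\kappa w_e}{s}\sum_i\lambda_iw_e^i(S_e^\circ-C_e^i)^2 .$$
Since $L_i(S^\circ)\le2b_i$, we conclude that
$$\mathbb E\min_B\hat F_t\ge F(S^\circ)-\frac\kappa s\sum_i\lambda_iL_i(S^\circ)\ge F(S^\circ)-\frac{2\kappa}s\beta .$$
This implies (4), because $s\ge3\kappa/\theta$.

*Absolute error.* Let $w_e$ be the common weights. For each pair $e$, apply Lemma 11 with $X_j=C_e^{i_j}$ and $x_0=S_e^0$, and call the resulting function $Q_e$. For every $S$, we have $\hat F_t(S)=F(S)+\Lambda\sum_ew_eQ_e(S_e)$. Therefore
$$\mathbb E\min_B\hat F_t\ge F(S^\circ)-\Big(t+\frac1{ts}\Big)\sum_i\lambda_iL_i(S^0).$$
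The last sum is at most $\beta$, and both $t$ and $1/(ts)$ are at most $\theta/3$. This proves (4). ∎

**Proof of Theorem 5.** Let $A^*$ attain $\mathrm{OPT}(\theta)$, and let $\lambda$ be its panel vector from Theorem 4. By (2), $G(A_\lambda,\lambda)\ge G(A^*,\lambda)\ge n\,\mathrm{OPT}(\theta)$. The output has a certificate at least this large, so it is $\theta$-maximin by (1).

There are $\binom{k+s-1}s\le k^s$ multisets of predictors and $|\mathcal G|$ scales, which gives the stated count. Every scale has bit length polynomial in $N$ and $1/\theta$. Each minimum in (2) is of a quadratic or piecewise linear function on an interval, so it can be computed exactly in polynomial time. ∎

**Proof of Corollary 6.** Let $A^*$ solve RAU, and fix $S\in\mathcal S_\theta$. Since $B$ is compact, the minimax theorem gives $n\,\mathrm{OPT}(0)=\sup_\lambda G(A^*,\lambda)$. It therefore suffices to show, for every $\lambda\ge0$, that
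$$G(A^*,\lambda)\le\langle A^*,S\rangle+\sqrt{\theta Kb_{\max}/w_{\min}}.$$
This is clear for $\lambda=0$. Otherwise, put $f=\sum_i\lambda_i(L_i-b_i)/\|\lambda\|_1$, and let $S^\lambda$ minimize $f$ over $B$. Then $f(S^\lambda)\le0$ and $f(S)\le\theta b_{\max}$.

Let $S'$ be the first point with $f\le0$ on the segment from $S$ to $S^\lambda$. If $S'\ne S$, then $f(S')=0$, and by convexity the derivative of $f$ at $S'$ towards $S$ is nonnegative. Expanding the quadratic gives $w_{\min}\|S-S'\|_2^2\le\theta b_{\max}$, which also holds if $S'=S$. Finally,
$$G(A^*,\lambda)\le\langle A^*,S'\rangle\le\langle A^*,S\rangle+\sqrt K\,\|S-S'\|_2.\qquad∎$$

### A.2 Agreement Instances

An *$(h,d)$-instance* is a bipartite multigraph with $h$ vertices, called *blocks*, on each side. Its edges are partitioned into perfect matchings $M_1,\dots,M_d$. Each block $g$ has a nonempty list of *words* $\mathcal Z_g\subseteq\{\pm1\}^d$. A word $z\in\mathcal Z_g$ places the sign $z_j$ on the edge $f\in M_j$ at $g$, and we also write this sign as $z_f$.

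The instance is *consistent* if some choice of one word per block agrees at both ends of every edge. It is *$\varepsilon$-inconsistent* if every choice disagrees on at least an $\varepsilon$ fraction of the edges.

**Lemma 12.** *Given $\varepsilon_0$ and $\Delta$, there is a rational $\varepsilon\in(0,1)$ with the following property. For any $h\le\nu$, a formula as in Section 5 can be converted into an $(h,d)$-instance with $d\le7\Delta\nu/h$, in time $2^{O(d)}\mathrm{poly}(\nu)$. Satisfiable formulas give consistent instances. Formulas in which every truth assignment violates at least an $\varepsilon_0$ fraction of the clauses give $\varepsilon$-inconsistent instances.*

*Proof.* We may assume that every variable occurs, so there are between $\nu/3$ and $\Delta\nu$ clauses. Split the clauses as evenly as possible into $h$ blocks, and likewise the variables. For each occurrence of a variable in a clause, add an edge between their blocks. All degrees are at most $d=\lceil6\Delta\nu/h\rceil$. Add dummy edges to make the multigraph $d$-regular, and split it into perfect matchings by König's theorem.

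All words place $+1$ on dummy edges. The words of a variable block encode the truth assignments to its variables. The words of a clause block give values to its occurrences that satisfy each of its clauses. A satisfying assignment thus gives a consistent choice.

Conversely, any choice of words defines a truth assignment through the variable blocks. Each clause violated by that assignment contains a disagreeing edge. Since $hd\le7\Delta\nu$, any positive $\varepsilon\le\varepsilon_0/(21\Delta)$ works. ∎

**Lemma 13.** *For every rational $\varepsilon\in(0,1)$, there is an $h_0$ such that each $(h,d)$-instance with $h\ge h_0$ gives RAU instances with $\mathcal S\neq\emptyset$ of both the following types:*

- *(a) $q=2$, with any prescribed rational mismatch $\kappa\in[1,h]$; here put $\theta^*=\varepsilon^2\kappa/(40h)$;*
- *(b) $q=1$, with common weights; here put $\theta^*=\varepsilon/(60\sqrt h)$.*

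*Each comes with a threshold $\alpha^*$ and a polynomial-time computable statistic $\bar\alpha(A,I)$ such that:*

1. *If the instance is consistent, then $\mathrm{OPT}(\theta^*)>0$.*
2. *If $\bar\alpha(A,I)\le\alpha^*$, then $V(A,\mathcal S^I)=0$.*
3. *If $|I|\le h/4$, then $\bar\alpha(A,I)\le\alpha^*$ for all $A$.*
4. *If the instance is $\varepsilon$-inconsistent, then $\bar\alpha(A,[k])\le\alpha^*$ for all $A$.*

The two constructions share a layout. The box is the unit cube. Each paper $p$ needs one review. It has two reviewers of its own, labeled $\pm1$, and conflicts with everyone else. We call the pairs $(p,\pm1)$ *eligible*. An assignment is then a choice of a sign $a(p)$ for every paper.

We also add reviewers who conflict with all papers, and call their pairs with the first paper *slack pairs*. On every remaining pair, all predictors have estimate $0$ and weight $1$. Setting those affinities to $0$ minimizes every error and does not affect welfare, so we omit them below.

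### A.3 Proof of Lemma 13 for Squared Error

**Construction.** The papers are the $n=hd$ edges. There is one slack pair for each block, and one predictor $(g,z)$ for each block $g$ and word $z\in\mathcal Z_g$. Put $\tau=1/(2h)$ and $D=6/\varepsilon$.

Eligible pairs have base weight $\tau^{-2}$, and slack pairs have base weight $Dd\tau^{-2}$. Predictor $(g,z)$ multiplies the base weight by $\kappa$ on the slack pair of $g$ and on the $2d$ eligible pairs of the edges at $g$. Its estimates, which all lie in $[0,1]$, are:

- $\tau(1+h/\kappa)$ on the pairs $(f,z_f)$ for edges $f$ at $g$;
- $\tau$ on all other eligible pairs;
- $\tau\big(1+(h-\frac12)/\kappa\big)$ on the slack pair of $g$;
- $\tau/2$ on all other slack pairs.

Write the affinities as $\tau(1-Y_e)$ on eligible pairs and $\tau(1-\zeta_g)$ on slack pairs. Let $\bar\zeta$ be the mean of the $\zeta_g$. Let $\|Y\|_g^2$ be the sum of $Y_e^2$ over the eligible pairs of the edges at $g$. Expanding the squares gives
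$$\frac{L_{g,z}}n=\frac{\|Y\|_2^2+(\kappa-1)\|Y\|_g^2}{n}+\frac2d\sum_{f\ni g}Y_{f,z_f}+\frac Dh\Big(\|\zeta\|_2^2+(\kappa-1)\zeta_g^2\Big)+2D(\zeta_g-\bar\zeta)+\Gamma,\tag{5}$$
where
$$\Gamma=\frac h\kappa+\frac Dh\left(\frac{2h-1}4+\frac{(h-\frac12)^2}\kappa\right)\le(1+2D)\frac h\kappa .$$
Put $\chi=1+(\kappa-1)/h<2$, and give every predictor the budget
$$b=n(\chi+2-\varepsilon/2+\Gamma).$$
The point $Y=0$, $\zeta=0$ lies in $\mathcal S$. Moreover $b/n\le17h/(\varepsilon\kappa)$, so $\theta^*b/n<\varepsilon/2$.

Given $A$ and $I$, let $\alpha_g$ be the largest fraction of edges $f$ at $g$ with $z_f=a(f)$, over all predictors $(g,z)\in I$. Set $\alpha_g=0$ if there is no such predictor. Let $\bar\alpha$ be the mean of the $\alpha_g$, and let $\alpha^*=1-\varepsilon/2$.

**Property 1.** Take consistent words, and let $A$ select the agreed sign on each edge. Average (5) over the corresponding $2h$ predictors. The terms $\zeta_g-\bar\zeta$ cancel, so the average is at least
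$$\frac{\chi\|Y\|_2^2+2\langle A,Y\rangle}n+\Gamma .$$
Zero welfare forces $Y_e=1$ on all $n$ assigned pairs. The average is then at least $\chi+2+\Gamma>(1+\theta^*)b/n$. So no point of the compact set $\mathcal S_{\theta^*}$ gives $A$ zero welfare.

**Property 2.** Take $Y=A$ and $\zeta_g=(\bar\alpha-\alpha_g)/D$. These affinities lie in $[0,1]$ and give $A$ zero welfare. We have $\bar\zeta=0$ and $|\zeta_g|\le1/D$. For every $(g,z)\in I$, equation (5) gives
$$\frac{L_{g,z}}n\le\chi+2\alpha_g+\frac3D+2(\bar\alpha-\alpha_g)+\Gamma=\chi+2\bar\alpha+\frac\varepsilon2+\Gamma .$$
This is at most $b/n$ when $\bar\alpha\le\alpha^*$.

**Property 3.** If $|I|\le h/4$, then $\bar\alpha\le1/8\le\alpha^*$.

**Property 4.** Choose words attaining the $\alpha_g$. On an edge where they disagree, $A$ matches only one of the two ends. Thus $\bar\alpha\le1-\varepsilon/2$. ∎

### A.4 Proof of Lemma 13 for Absolute Error

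Let $\varrho(u)$ be the expected absolute value of a sum of $u$ independent uniform signs. The identity $\varrho(2j-1)=\varrho(2j)=2j\binom{2j}j4^{-j}$ and Wallis's inequalities give
$$\sqrt{2(u-1)/\pi}\le\varrho(u)\le\sqrt{2(u+1)/\pi}\qquad(u\ge1).\tag{6}$$
The upper bound also holds for $u=0$. Put $\bar\varrho=\varrho(h)/h$ and $\alpha^*=(1-\varepsilon/3)\bar\varrho$. For large $h$, we have $\bar\varrho\ge1/\sqrt{2h}$.

**Construction.** A paper is a pair $p=(j,\xi)$ with $j\in[d]$ and $\xi\in\{\pm1\}^{M_j}$, so $n=d2^h$. For $z\in\mathcal Z_g$, define $c_{g,z}(p)=z_j\xi_f$, where $f$ is the edge of $M_j$ at $g$. There is one slack pair for each vector $\eta\in\{\pm1\}^{2h}$ with $\sum_g\eta_g=0$. Expectations below are over a uniform paper or a uniform slack pair.

For each fixed $j$, the signs $\xi_f$ are independent, and each is used by two blocks. Hence, for any words $z_g$ and any $x\in\mathbb R^{2h}$,
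$$\mathbb E\Big(\sum_gx_gc_{g,z_g}\Big)^2\le2\|x\|_2^2.\tag{7}$$

Each eligible pair has weight $1/(2n)$, and the slack pairs share a total weight of $5$ equally. Write $Y=2S-1$. Every predictor will have the form $C=(1+T)/2$ for a sign pattern $T$, so its error is $3-\frac12\sum_ew_eT_eY_e$. There are two kinds of predictors.

- For each block $g$ and word $z\in\mathcal Z_g$, predictor $(g,z)$ has $T_{p,\pm1}=\pm c_{g,z}(p)$ and $T_\eta=\eta_g$. Its budget is $3+\alpha^*/2$.
- Two *anchors* have $T=1$ on all eligible pairs. On slack pairs, one has $T=1$ and the other has $T=-1$. Both have budget $3$.

Put $y(p)=(Y_{p,+1}-Y_{p,-1})/2$ and $o(p)=(Y_{p,+1}+Y_{p,-1})/2$. The error bounds become
$$\mathbb E[c_{g,z}\,y]+5\,\mathbb E[\eta_gY_\eta]\ge-\alpha^*,\qquad\mathbb E[o]\pm5\,\mathbb E[Y_\eta]\ge0.\tag{8}$$
They hold at $Y=0$. Enlarging the budgets by a factor $1+\theta$ lowers the right-hand sides by at most $7\theta$ and $6\theta$, respectively.

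Given $A$ and $I$, let $c_g$ be a function $c_{g,z}$ that maximizes $\mathbb E[a\,c_{g,z}]$ over $(g,z)\in I$. Set $c_g=0$ if there is no such predictor. Put $\alpha_g=\mathbb E[a\,c_g]$, and let $\bar\alpha$ be the mean of the $\alpha_g$. By (7) and the Cauchy–Schwarz inequality,
$$\|\alpha\|_2^2=\mathbb E\Big[a\sum_g\alpha_gc_g\Big]\le\sqrt2\,\|\alpha\|_2,\qquad\text{so}\qquad\|\alpha\|_2\le\sqrt2 .\tag{9}$$

**Property 1.** Take consistent words $z_g$, and let $X=\frac1{2h}\sum_gc_{g,z_g}$. This is distributed as the mean of $h$ independent signs, so $\mathbb E|X|=\bar\varrho$ and $\mathbb EX^2=1/h$. Choose the assignment $a=\operatorname{sign}X$, breaking ties arbitrarily.

Fix $S\in\mathcal S_{\theta^*}$, and put $v=1+ay$, which takes values in $[0,2]$. Averaging the anchor constraints gives
$$\mathbb Ev=2\,\mathrm W(A,S)-\mathbb Eo\le2\,\mathrm W(A,S)+6\theta^*.$$
Averaging the constraints of the $2h$ chosen predictors cancels the slack terms, and gives
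$$\mathbb E\big[|X|v\big]=\bar\varrho+\mathbb E[Xy]\ge\frac{\varepsilon\bar\varrho}3-7\theta^*\ge\frac{\varepsilon}{10\sqrt h}.$$
By the Cauchy–Schwarz inequality, the left side is at most $\sqrt{2\,\mathbb Ev/h}$. So $\mathbb Ev\ge\varepsilon^2/200$, and $\mathrm W(A,S)\ge\varepsilon^2/400-3\theta^*$. This is positive for large $h$.

**Property 2.** Set $Y_{p,\pm1}=\mp a(p)$. Then $A$ has zero welfare, $y=-a$ and $o=0$. By (8), it suffices to find an odd function $\eta\mapsto Y_\eta\in[-1,1]$ such that
$$5\,\mathbb E[\eta_gY_\eta]\ge\alpha_g-\alpha^*\quad\text{for all }g.$$
The odd functions into $[-1,1]$ form a compact convex set. By the minimax theorem, it is enough to satisfy each convex combination of these inequalities separately. For a probability vector $\mu$ on the blocks, choose $Y_\eta=\operatorname{sign}\langle\mu,\eta\rangle$, with $\operatorname{sign}0=0$. We must show that
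$$5\,\mathbb E|\langle\mu,\eta\rangle|\ge\langle\mu,\alpha\rangle-\alpha^*.\tag{10}$$

Let $x_g=\mu_g-1/(2h)$ and $U=\langle\mu,\eta\rangle=\langle x,\eta\rangle$. Then $\mathbb EU^2=\frac{2h}{2h-1}\|x\|_2^2\ge\|x\|_2^2$.

We can generate $\eta$ by pairing the blocks at random and then giving opposite signs within each pair, independently across pairs. Given the pairing, $U$ is a sum of independent signs with coefficients $x_g-x_{g'}$. The squares of these coefficients sum to at most $2\|x\|_2^2$, so $\mathbb EU^4\le12\|x\|_2^4$. Hölder's inequality, in the form $(\mathbb EU^2)^3\le(\mathbb E|U|)^2\,\mathbb EU^4$, now gives $\mathbb E|U|\ge\|x\|_2/\sqrt{12}$. Using (9),
$$5\,\mathbb E|U|\ge\sqrt2\,\|x\|_2\ge\langle x,\alpha\rangle=\langle\mu,\alpha\rangle-\bar\alpha .$$
This proves (10) when $\bar\alpha\le\alpha^*$.

**Property 3.** At most $|I|\le h/4$ of the $\alpha_g$ are nonzero. By (9),
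$$\bar\alpha\le\frac{\sqrt{2|I|}}{2h}\le\frac1{2\sqrt{2h}}\le\frac{\bar\varrho}2\le\alpha^*.$$

**Property 4.** Let $u_j$ count the edges of $M_j$ on which the words defining the $c_g$ agree. The mean of the $u_j$ is at most $(1-\varepsilon)h$. In $\sum_gc_g$, an agreeing edge $f$ contributes $\pm2\xi_f$, and a disagreeing edge contributes $0$. By (6) and concavity of the square root,
$$\bar\alpha\le\frac1{2h}\,\mathbb E\Big|\sum_gc_g\Big|=\frac1{hd}\sum_j\varrho(u_j)\le\frac1h\sqrt{\frac{2((1-\varepsilon)h+1)}\pi}.$$
For large $h$, we have $(1-\varepsilon)h+1\le(1-\varepsilon/3)^2(h-1)$. The lower bound in (6) then gives $\bar\alpha\le\alpha^*$. ∎

### A.5 Deriving the Lower Bounds

Given $\theta$ and $\kappa$, set
$$h=\big\lfloor\varepsilon^2\kappa/(40\theta)\big\rfloor\ \text{ in case (a)},\qquad h=\big\lfloor(\varepsilon/(60\theta))^2\big\rfloor\ \text{ in case (b)}.$$
Then $\theta\le\theta^*$, so $\mathrm{OPT}(\theta)\ge\mathrm{OPT}(\theta^*)$. If $\theta_0$ is small enough in terms of $\varepsilon$, then $h\ge h_0$, and in case (a) also $h\ge\kappa$.

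**Proof of Theorem 7.** Take $\varepsilon=1/2$ and the consistent $(h,1)$-instance in which every list is $\{+1\}$. Property 1 of Lemma 13 gives $\mathrm{OPT}(\theta)>0$. Properties 2 and 3 give $V(A,\mathcal S^I)=0$ whenever $|I|\le h/4$. ∎

**Proof of Theorem 8.** Apply Lemmas 12 and 13 to a formula. Run the supposed algorithm for its allotted time, and accept if it returns an assignment with $\bar\alpha(A,[k])>\alpha^*$.

If the formula is satisfiable, property 1 gives $\mathrm{OPT}(\theta)>0$. The output then has $V(A,\mathcal S)>0$, and we accept by property 2. In the other case, we reject by property 4.

Since $h$ and $\kappa$ are fixed, the instance has $O(2^d)$ predictors, each of size $\mathrm{poly}(d)$. Hence $N=O(4^d)$. The construction and the final test take time $O(2^{c_1d})$ for an absolute constant $c_1$. As $d\le7\Delta\nu/h$, the total time is
$$O\big(2^{\,7\Delta\nu(2\sigma+c_1)/h}\big).$$
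For sufficiently small $c$ and $\theta_0$, this is $O(2^{\delta_0\nu})$, contradicting Gap-ETH. ∎

**Proof of Proposition 9.** The gap problem of Section 5 is NP-hard for suitable constants $\varepsilon_0$ and $\Delta$ [2, 15]. Apply Lemma 12 with $h=\nu$. Then $d$ is bounded by a constant, and the construction of Appendix A.3 takes polynomial time.

With $\kappa=1$, properties 1, 2 and 4 show that $\mathrm{OPT}(0)>0$ exactly in the satisfiable case. With $\kappa=h$, the value $\theta^*=\varepsilon^2/40$ is constant. The test in the proof of Theorem 8 then decides the gap problem from any $\theta^*$-maximin assignment. ∎

**Proof of Proposition 10.** Take the unit cube and $k=2j$ predictors. Create one paper for each $j$-element set $J\subseteq[k]$, so $n\le4^j$. Each paper has a single eligible reviewer of its own, whose affinity we write as $S_J$. Other pairs are treated as in Appendix A.2.

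Every predictor has budget $1$ and estimates $S_J$ to be $1$. Predictor $i$ gives this pair weight $1$ if $i\in J$, and weight $2$ otherwise. Averaging the enlarged error bounds gives $\frac32\sum_J(1-S_J)\le1+\theta$, so $V(A,\mathcal S_\theta)>1-1/n$.

If $|I|\le j$, choose $J\supseteq I$. Setting $S_J=0$ and all other eligible affinities to $1$ gives a point of $\mathcal S^I$. Thus $V(A,\mathcal S^I)\le1-1/n$, and more than $j\ge\frac12\log_2n$ predictors are needed. ∎
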